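# Detecting the Effect of an Atomic Intervention from Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya, Gayen, Kandasamy, Maran and Vinodchandran (ICML 2020) showed how to learn, from observational samples, the distribution of a set $\mathbf F$ of outcomes after an intervention on one variable $X$ of a sparse causal Bayesian network. We ask how many observations it takes merely to decide whether $X$ affects $\mathbf F$. That is, are the marginals on $\mathbf F$ under two interventions equal, or $\varepsilon$-far in total variation?

We answer this in their setting, up to factors polylogarithmic in the number $n$ of observable variables. If $\mathbf F$ has $s$ possible values and $\alpha$ is the strong positivity parameter, the worst-case sample complexity is

$$\frac1\alpha\left(\frac{\sqrt{\min\{n,s\}}}{\varepsilon^2}+\min\left\{\frac{s^{2/3}}{\varepsilon^{4/3}},\ \frac{s^{1/2}n^{1/4}}{\varepsilon},\ \frac n\varepsilon\right\}\right).$$

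1. **Large effects.** For constant $\varepsilon$, detecting an effect on $\frac32\log_2 n$ binary outcomes needs $\tilde\Omega(n)$ samples, nearly as many as learning the whole interventional distribution. This holds although the graph is known and no variable is hidden.
2. **Small effects.** For every $\mathbf F$, $\tilde O(\alpha^{-1}(n/\varepsilon+\sqrt n/\varepsilon^2))$ samples suffice. For $\varepsilon\le n^{-1/2}$, this saves a factor of about $\sqrt n$ over learning.

## 1 Introduction

Suppose a drug acts on one protein in a large signalling network. The wiring is known, and each patient record contains the state of every node. A clinician cares about a small panel of downstream outcomes. The drug certainly changes something in the network, but its influence may be absorbed on the way, or cancelled by a parallel pathway. Before asking what the drug does to the panel, she would like to know whether it does anything. This is the null hypothesis of no treatment effect, which Robins [Rob86] placed at the centre of the analysis of observational studies.

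We study the question for causal Bayes nets [Pea09]. Let $P$ be the observational distribution on a set $\mathbf V$ of $n$ variables. Let $P_x$ be the distribution after a variable $X$ is set to $x$, and let $P_x|_{\mathbf F}$ be its marginal on $\mathbf F\subseteq\mathbf V\setminus\{X\}$.

> **(Detection)** Given the causal graph, a set $\mathbf F$, two values $x_0,x_1$ and samples from $P$, distinguish $P_{x_0}|_{\mathbf F}=P_{x_1}|_{\mathbf F}$ from $d_{\rm TV}(P_{x_0}|_{\mathbf F},P_{x_1}|_{\mathbf F})\ge\varepsilon$ with probability at least $2/3$.

Bhattacharyya et al. [BGK+20] give two ways to learn $P_x|_{\mathbf F}$. The first learns all of $P_x$, at a cost of about $n/\varepsilon^2$ samples. The second discards almost every variable outside $\mathbf F$, at a cost exponential in $|\mathbf F|$.

One might expect detection to be much cheaper than either. Two balanced Bayes nets on a known sparse graph can be compared with $O(\sqrt n/\varepsilon^2)$ samples by comparing their conditional probability tables [CDKS17]. However, nets with very different tables can have the same marginal on $\mathbf F$, so that method does not apply.

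We show that the answer depends on the size of the effect. For large effects, one essentially cannot beat the better of learning everything and discarding the intermediate variables. For small effects there is a third strategy, which is polynomially better than both.

## 2 Our Contributions

We work in the setting of [BGK+20]. The causal graph is a known acyclic directed mixed graph $G$ on $\mathbf V$, and the observable variables take values in a finite set $\Sigma$. Each bidirected edge stands for an independent hidden parent of its two endpoints. The connected components of the bidirected edges are the *c-components*.

Let $d$ bound the in-degree and $k$ the size of a c-component. We treat $d$, $k$ and $|\Sigma|$ as constants. Let $\mathbf S_1$ be the c-component of $X$, and let $\mathbf Z$ consist of $\mathbf S_1$ and its observable parents.

**Assumption 2.1 (Identifiability).** $\mathbf S_1$ contains no child of $X$.

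**Assumption 2.2 ($\alpha$-strong positivity).** Every value of $\mathbf Z$ has probability greater than $\alpha$ under $P$.

Write $f=|\mathbf F|$ and $s=|\Sigma|^f$, and define

$$M(n,s,\varepsilon)=\frac{\sqrt{\min\{n,s\}}}{\varepsilon^2}+\min\left\{\frac{s^{2/3}}{\varepsilon^{4/3}},\ \frac{s^{1/2}n^{1/4}}{\varepsilon},\ \frac n\varepsilon\right\}.$$

### 2.1 Algorithms

**Theorem 2.3.** Under Assumptions 2.1 and 2.2, for every $\mathbf F$ and $\varepsilon\in(0,1)$, detection can be solved with $O(\alpha^{-1}M(n,s,\varepsilon)\log^2n)$ samples from $P$.

The main part is the bound $n/\varepsilon+\sqrt n/\varepsilon^2$, which holds however large $\mathbf F$ is. Learning a marginal from $m$ samples leaves an $\ell_1$ error of order $\sqrt{n/m}$. We construct from the data a linear projection of rank $O(n)$ that absorbs most of this error. Outside the projection, the marginal can be learned at the faster rate $\tilde O(n/m)$. Inside it, there remains a mean testing problem in $O(n)$ dimensions.

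The theorem concerns samples only. Our tests compute marginals by summation, which can take exponential time.

### 2.2 Lower Bounds

**Theorem 2.4.** Let $n$ be sufficiently large, $f\ge1$, $0<\alpha\le1/8$ and $0<\varepsilon\le1/16$. There is a graph on at most $n$ binary variables, with in-degree $2$ and no hidden variables, and a set $\mathbf F$ of at most $f$ variables, for which detection under Assumptions 2.1 and 2.2 requires

$$\Omega\big(\alpha^{-1}M(n/\log^5n,\,2^f,\,\varepsilon)\big)$$

samples from $P$.

**Corollary 2.5.** For binary variables and $d\ge2$, the worst-case sample complexity of detection is $M(n,2^f,\varepsilon)/\alpha$, up to factors polylogarithmic in $n$. Up to the same factors, it is:

- $\min\{2^{2f/3},n\}/\alpha$ for constant $\varepsilon$;
- $(n/\varepsilon+\sqrt n/\varepsilon^2)/\alpha$ for $f\ge\frac32\log_2n$.

The difficulty in Theorem 2.4 is that the tester watches the outcome being computed. A net of size $n$ can store a hard pair of distributions on about $n$ points explicitly, but this gives a bound of only $n^{2/3}$. Larger domains need succinct descriptions, and the intermediate variables may expose them.

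We store the descriptions in secret-shared form. Each sample reads enough shares to compute its own outcome, yet nearly $n$ samples together reveal almost nothing beyond their outcomes.

In our hard graphs, $X$ has one parent and one child. The distance between the *full* interventional distributions is determined by these two variables, so it can be estimated from $O(1/(\alpha\varepsilon^2))$ samples. All dependence on $n$ comes from passing to a marginal.

### 2.3 Previous Work

The closest work is [BGK+20], which gave finite-sample versions of the identification results of Tian and Pearl [TP02]. Later papers treat non-atomic interventions and the computational hardness of evaluating marginals [BGK+21], and estimate distances between full interventional distributions by learning them [BGMV20]. Acharya et al. [ABDK18] test entire causal models using experiments.

Closeness testing of unstructured distributions was settled in [CDVV14]. For joint distributions of Bayes nets, see [CDKS17, DP17] and, more recently, [CPSY26]. Canonne et al. [CDKS17] prove linear or nearly linear lower bounds when the graph is unknown or the test must be tolerant. Neither feature is present here. Leaf marginals of tree Ising models are tested in [KDDC23], from samples of the leaves alone.

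We know of no earlier study of the detection problem in this setting. For constant $\alpha$ and unrestricted $\mathbf F$, the best bounds we can extract from earlier work are $\tilde O(n/\varepsilon^2)$, by learning, and $\Omega(n^{3/4}/\varepsilon+\sqrt n/\varepsilon^2)$, from product distributions [CDKS17]. We improve both polynomially.

Several of our tools are borrowed:

- Lemma 4.1 combines the auxiliary net $D_x$ and the projection step of [BGK+20].
- Sampling each parent configuration a prescribed number of times appears in [CDKS17].
- Lemma 4.3 is a variant of Lewis's change of density [Lew78].
- The reweighting in Section 4.4 follows [DK16].
- The storage scheme in Section 5.2 is a linear, information-theoretic version of the share-and-replicate idea in bounded-collusion functional encryption [GVW12].
- The decoys in Section 5.3 play the role of the heavy elements in [Val11, CDVV14].

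## 3 Preliminaries

**Notation.** We identify signed measures with vectors, and write $\pi$ for the linear map that marginalizes to $\mathbf F$. The Frobenius norm is $\|\cdot\|_{\rm F}$, and $\preceq$ is the positive semidefinite order. If $0\preceq C\preceq C'$, then $\|C\|_{\rm F}\le\|C'\|_{\rm F}\le\operatorname{tr}C'$.

**Bayesian networks.** Let $R$ be a Bayes net without hidden variables. A *row* $r$ is a variable together with a value of its parents. An *entry* $e$ is a row together with a value of that variable. An assignment $v$ uses one row $r_i(v)$ and one entry $e_i(v)$ at each variable $i$. Let $p_r$ and $p_e$ be the probabilities that a sample uses $r$ and $e$. Writing $\theta_r$ for the conditional distribution in row $r$, we have $R(v)=\prod_i\theta_{r_i(v)}(v_i)$.

**Causality.** For $\mathbf S\subseteq\mathbf V$, let $Q_{\mathbf S}(\mathbf v)$ be the probability that $\mathbf S=\mathbf v_{\mathbf S}$ when all other observable variables are set according to $\mathbf v$.

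**Theorem 3.1** ([TP02]; see [BGK+20, Section 3]).

1. $P$ is a Bayes net on a DAG that is determined by $G$ and has in-degree less than $k(d+1)$.
2. $P=Q_{\mathbf S_1}Q_{\mathbf V\setminus\mathbf S_1}$, and $Q_{\mathbf S_1}$ depends only on the coordinates in $\mathbf Z$.
3. Under Assumption 2.1, every assignment $\mathbf w$ to $\mathbf V\setminus\{X\}$ satisfies
$$P_x(\mathbf w)=Q_{\mathbf V\setminus\mathbf S_1}(\mathbf w,x)\sum_{x'}Q_{\mathbf S_1}(\mathbf w,x').$$

**Testing.** We use two standard tests.

**Theorem 3.2** ([CDVV14]). Given $O(s^{2/3}/\varepsilon^{4/3}+\sqrt s/\varepsilon^2)$ samples from each of two distributions on $s$ points, one can decide with probability $0.9$ whether they are equal or $\varepsilon$-far.

**Lemma 3.3.** Let $W,W'$ be i.i.d. random vectors with mean $a$ and covariance $C$, where $\|C\|_{\rm F}\le\rho^2/2000$. Comparing $\langle W,W'\rangle$ with $\rho^2/2$ distinguishes $a=0$ from $\|a\|_2\ge\rho$ with probability $0.99$.

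*Proof.* The statistic has mean $\|a\|_2^2$ and variance $2a^{\top}Ca+\|C\|_{\rm F}^2$. Apply Chebyshev's inequality. ∎

## 4 Sample-Efficient Detection

### 4.1 Reduction to two Bayes nets

The distribution $P_x$ is the observational distribution of a causal Bayes net on $G$ with $X$ deleted. By Theorem 3.1, it is an ordinary Bayes net on a known DAG with at most

$$D:=n|\Sigma|^{k(d+1)}=O(n)$$

entries. We can also sample from it.

**Lemma 4.1.** A sample from $P_x$ can be drawn using at most $(|\mathbf Z|+1)/\alpha$ samples from $P$ in expectation.

*Proof.* Let $\mathbf z^-$ denote an assignment to $\mathbf Z\setminus\{X\}$. Put $Q=Q_{\mathbf S_1}$, and let $Q'$ be the sum of $Q_{\mathbf V\setminus\mathbf S_1}$ over the variables outside $\mathbf Z$. Theorem 3.1 gives

$$P(\mathbf z)=Q(\mathbf z)Q'(\mathbf z),\qquad P_x(\mathbf z^-)=Q'(\mathbf z^-,x)\sum_{x'}Q(\mathbf z^-,x').$$

Both factors are positive by Assumption 2.2. Here $Q$ is the law of $\mathbf S_1$ under an intervention on $\mathbf Z\setminus\mathbf S_1$, and $Q'$ is the law of $\mathbf Z\setminus\mathbf S_1$ under an intervention on $\mathbf S_1$.

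Order $\mathbf Z$ topologically. Interventions do not affect earlier variables, so the chain rule writes $Q$ and $Q'$ as products of conditional distributions $q_i(z_i\mid\mathbf z_{<i})$. Their product is $P(\mathbf z)$, so $q_i(z_i\mid\mathbf z_{<i})=P(z_i\mid\mathbf z_{<i})$.

Draw the $Z_i$ in order from these conditionals. Whenever $Z_i\notin\mathbf S_1$, replace the drawn value of $X$ by $x$ in the conditioning event. This produces $\mathbf z^-\sim P_x$.

By Theorem 3.1, $P_x(\mathbf w)$ equals $P(\mathbf w,x)$ times a function of $\mathbf z^-$. We may therefore draw the remaining variables from $P(\cdot\mid\mathbf z^-,x)$. Each of these $|\mathbf Z|+1$ draws conditions on an event of probability at least $\alpha$, and we perform it by rejection. ∎

It remains to test whether $\Delta:=\pi(R^0-R^1)$ is zero or has $\|\Delta\|_1\ge2\varepsilon$, given samples from the Bayes nets $R^b=P_{x_b}$.

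### 4.2 An unbiased estimator

Fix one of the two nets and call it $R$. Fix an integer $m$ and put $\eta=D/m$.

First take $O(m\log D)$ samples and record the empirical frequency $\bar p$ of every row and entry. By Chernoff and union bounds, with probability $0.99$ all of them satisfy

$$|\bar p-p|\le\tfrac13\max\{p,1/m\}.$$

We condition on such an outcome. Then $\bar p\ge2/m$ implies $p\ge1/m$, and $p\ge1/m$ implies $\frac23p\le\bar p\le\frac43p$.

Call a row *heavy* if $\bar p_r\ge2/m$. For a heavy row let $N_r=\lceil m\bar p_r\rceil$, so that $\frac23mp_r\le N_r\le\frac73mp_r$. Define

$$\mathcal H=\Big\{v:\ \sum_i\frac1{m\bar p_{e_i(v)}}\le\frac14\Big\},$$

with $1/0=\infty$. Every $v\in\mathcal H$ uses only heavy rows and has $R(v)>0$.

> **Algorithm 1: one copy of $\hat R$.**
>
> 1. Sample from $R$ until every heavy row $r$ has been used $N_r$ times. Let $\hat\theta_r$ be the empirical distribution of the first $N_r$ values seen in that row.
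> 2. For $v\in\mathcal H$, set $\hat R(v)=\prod_i\hat\theta_{r_i(v)}(v_i)$.
> 3. Draw $m$ new samples. For $v\notin\mathcal H$, let $\hat R(v)$ be the frequency of $v$ among them.

By Chernoff and union bounds, a batch of $O(m\log D)$ samples completes Step 1 with probability at least $1/2$. So one copy costs $O(m\log D)$ samples in expectation.

The $\hat\theta_r$ are independent and unbiased. To see this, give each row its own infinite i.i.d. sequence from $\theta_r$, and generate the samples by reading the next unused term whenever that row is needed. Then $\hat\theta_r$ depends only on the first $N_r$ terms of its sequence.

Thus $\mathbb E\hat R=R$. Also, $\hat R$ has mass at most $1$ on each of $\mathcal H$ and $\mathcal H^c$.

For $v\in\mathcal H$, let $\delta_i(v)=\hat\theta_{r_i(v)}(v_i)/\theta_{r_i(v)}(v_i)-1$. On $\mathcal H$ we have the Hoeffding decomposition

$$\hat R=R\,(1+\ell+h),\qquad \ell=\sum_i\delta_i,\qquad h=\sum_{|I|\ge2}\prod_{i\in I}\delta_i .$$

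The random functions $\ell$ and $h$ are centred and uncorrelated. Let $\Gamma(v,v')$ and $\Lambda(v,v')$ be their respective covariance kernels.

**Lemma 4.2.** With $v,v'$ ranging over $\mathcal H$:

- **(a)** $R(\mathcal H^c)\le6\eta$.
- **(b)** $\operatorname{Var}\big[\sum_v g(v)\ell(v)\big]\le\frac3{2m}\sum_v g(v)^2/R(v)$ for every function $g$.
- **(c)** $\sum_vR(v)\Gamma(v,v)\le\frac32\eta$. Moreover, $\Gamma(v,v)\le\frac12$ and $\Lambda(v,v)\le4\Gamma(v,v)^2$.
- **(d)** $\sum_{v,v'}R(v)R(v')\,(\Gamma^2+|\Lambda|+\Lambda^2)(v,v')=O(D/m^2)$.

*Proof.* If $v\notin\mathcal H$, then $\sum_i\min\{1,1/(m\bar p_{e_i(v)})\}>1/4$. Each entry satisfies $p_e\min\{1,1/(m\bar p_e)\}\le3/(2m)$. Markov's inequality gives (a).

For a heavy row $r$ at variable $i$, define on the support of $R$

$$\Pi_r(v,v')=\frac{\mathbf 1[r_i(v)=r_i(v')=r]}{p_r}\left(\frac{\mathbf 1[v_i=v_i']}{\theta_r(v_i)}-1\right).$$

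This is the kernel of the orthogonal projection of $L^2(R)$ onto the functions $\mathbf 1[r_i(v)=r]\,\varphi(v_i)$ with $\mathbb E_{\theta_r}\varphi=0$. These subspaces are mutually orthogonal. Different rows of one variable have disjoint supports, and each such function has mean zero given all earlier variables. The dimensions of the subspaces sum to at most $D$.

The covariance kernel of $\delta_i$ is $\gamma_i=\sum_r(p_r/N_r)\Pi_r$, summed over the heavy rows at $i$. Hence $\Gamma=\sum_i\gamma_i$ extends to a positive semidefinite operator on $L^2(R)$ of rank at most $D$ and norm at most $3/(2m)$. The norm bound gives (b), and the trace gives the first part of (c). The Hilbert–Schmidt norm gives

$$\mathbb E_{v,v'\sim R}\,\Gamma^2=\sum_i\mathbb E_{v,v'\sim R}\,\gamma_i^2\le\frac{9D}{4m^2}.\tag{1}$$

Now fix $v,v'\in\mathcal H$. With $r=r_i(v)$,

$$|\gamma_i(v,v')|\le\frac1{N_r\theta_r(v_i)}\le\frac2{m\bar p_{e_i(v)}},$$

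so $\sum_i|\gamma_i|\le1/2$. Independence gives $\Lambda=\prod_i(1+\gamma_i)-1-\Gamma$. Write $\prod_i(1+\gamma_i)=e^{\Gamma-u}$, where $0\le u\le\sum_i\gamma_i^2\le1/4$. Since $|e^z-1-z|\le z^2$ for $|z|\le1$,

$$|\Lambda|\le u+(\Gamma-u)^2\le2\Big(\Gamma^2+\sum_i\gamma_i^2\Big)\le1 .$$

Together with (1), this proves (d). On the diagonal every $\gamma_i$ is nonnegative, so $\sum_i\gamma_i^2\le\Gamma^2$ there. This completes (c). ∎

### 4.3 A test for arbitrary sets of outcomes

The linear term $\ell$ causes an $\ell_1$ error of order $\sqrt\eta$, while the other errors are of order $\eta$. We remove the linear term with a projection that does not amplify the rest.

**Lemma 4.3.** Let $\mathcal L\subseteq\mathbb R^s$ be a subspace of dimension $D'$, and let $\nu\ge0$ have total mass at most $1$. There are vectors $\psi_y\in\mathbb R^{D'}$, for $y\in[s]$, and a linear map $\Psi:\mathbb R^{D'}\to\mathbb R^s$ with the following properties. Writing $\Phi g=\sum_yg(y)\psi_y$:

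1. $\|\psi_y\|_2^2\le D'$ for all $y$, and $\sum_y\nu_y\psi_y\psi_y^\top\preceq I$.
2. $\|\Psi z\|_1\le\sqrt2\|z\|_2$ for all $z$.
3. $\Psi\Phi$ is the identity on $\mathcal L$.

*Proof.* The case $D'=0$ is trivial. Otherwise let the columns of $E$ be a basis of $\mathcal L$, and let $e_y^\top$ be the rows of $E$. Where $e_y=0$, set $\psi_y=0$ and $(\Psi z)_y=0$, and ignore $y$ from now on.

For a probability vector $\lambda$, put $\mu=\nu+\lambda$ and $H=\sum_ye_ye_y^\top/\mu_y$. Choose $\lambda$ to minimize $\log\det H$. Since $H\succeq E^\top E/2\succ0$, the objective tends to infinity if any $\mu_y$ tends to $0$. So a minimizer exists and has every $\mu_y>0$. Define

$$\psi_y=H^{-1/2}e_y/\mu_y,\qquad(\Psi z)_y=\mu_y\langle\psi_y,z\rangle .$$

Then $\sum_y\mu_y\psi_y\psi_y^\top=I$. The partial derivative of the objective in $\lambda_y$ is $-\|\psi_y\|_2^2$, so optimality gives

$$\|\psi_y\|_2^2\le\sum_{y'}\lambda_{y'}\|\psi_{y'}\|_2^2\le\sum_{y'}\mu_{y'}\|\psi_{y'}\|_2^2=D'.$$

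This proves (1). Part (2) follows from Cauchy–Schwarz, since $\mu$ has mass at most $2$. Finally, $\Phi E=H^{1/2}$ and $\Psi=EH^{-1/2}$, which gives (3). ∎

> **Algorithm 2: the projection test.** Prepare both nets as in Section 4.2.
>
> 1. For $b=0,1$, draw a copy of $\hat R^b$. Let $\tilde R^b$ agree with it on that net's set $\mathcal H$ and vanish elsewhere.
> 2. Let $\mathcal L$ be the span of the vectors $\pi(\tilde R^b\,\mathbf 1[v\text{ uses }e])$, over both values of $b$ and all entries $e$. Apply Lemma 4.3 with $\nu=\frac12\pi(\tilde R^0+\tilde R^1)$.
> 3. From new copies, form $\hat\Delta=\pi(\hat R^0-\hat R^1)$. Report an effect if $\|(I-\Psi\Phi)\hat\Delta\|_1>\varepsilon/2$.
> 4. Let $W$ be $\Phi\pi$ applied to the difference of the empirical distributions of $m$ new samples from each net. Draw two independent copies of $W$ and run Lemma 3.3 with $\rho=\varepsilon/\sqrt2$. Report an effect if it finds a nonzero mean, and otherwise report none.

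**Proposition 4.4.** For $m=\lceil C_0(D/\varepsilon+\sqrt D/\varepsilon^2)\rceil$ with $C_0$ a large constant, Algorithm 2 is correct with probability $0.9$. It uses $O(m\log D)$ samples in expectation.

*Proof.* For either net, let $\chi=\sum_{v\in\mathcal H}(R(v)-\tilde R(v))^2/R(v)$. Lemma 4.2(c) gives $\mathbb E\chi=O(\eta)$. With probability $0.99$, both nets have $\chi=O(\eta)$. Fix such an outcome of Step 1. This fixes $\Phi$ and $\Psi$, with $D'\le2D$.

*Outside the projection.* For a new copy $\hat R$, write

$$\hat R-R=\tilde R\ell+\zeta_1+\zeta_2+\zeta_3,$$

where

$$\zeta_1=(R-\tilde R)\ell\,\mathbf 1_{\mathcal H},\qquad\zeta_2=Rh\,\mathbf 1_{\mathcal H},\qquad\zeta_3=(\hat R-R)\mathbf 1_{\mathcal H^c}.$$

The function $\ell$ is a linear combination of indicators of entries. So $\pi(\tilde R\ell)\in\mathcal L$, and $I-\Psi\Phi$ annihilates it. For the other terms, Lemma 4.2(a,c) and Cauchy–Schwarz give

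$$\begin{aligned}
\mathbb E\|\zeta_1\|_1&\le\sum_{v\in\mathcal H}|R(v)-\tilde R(v)|\sqrt{\Gamma(v,v)}\le\sqrt{3\chi\eta/2},\\
\mathbb E\|\zeta_2\|_1&\le\sum_{v\in\mathcal H}R(v)\sqrt{\Lambda(v,v)}\le3\eta,\\
\mathbb E\|\zeta_3\|_1&\le2R(\mathcal H^c)\le12\eta .
\end{aligned}$$

Using $\|\psi_y\|_2^2\le2D$, we also have

$$\begin{aligned}
\mathbb E\|\Phi\pi\zeta_1\|_2^2&\le\tfrac3{2m}\cdot2D\chi,\\
\mathbb E\|\Phi\pi\zeta_2\|_2^2&\le2D\sum_{v,v'\in\mathcal H}R(v)R(v')|\Lambda(v,v')|,\\
\mathbb E\|\Phi\pi\zeta_3\|_2^2&\le2D\,R(\mathcal H^c)/m .
\end{aligned}$$

The first line applies Lemma 4.2(b) to each coordinate. The third bounds the variance of an average of $m$ independent vectors. By Lemma 4.2(a,d), all three are $O(\eta^2)$.

Since $\|(I-\Psi\Phi)\pi\zeta\|_1\le\|\zeta\|_1+\sqrt2\|\Phi\pi\zeta\|_2$, we conclude that

$$\mathbb E\|(I-\Psi\Phi)(\hat\Delta-\Delta)\|_1=O(D/m).\tag{2}$$

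This error is below $\varepsilon/2$ with probability $0.99$.

*Inside the projection.* The vector $W$ has mean $\Phi\Delta$ and covariance

$$C\preceq\frac1m\sum_y\pi(R^0+R^1)(y)\,\psi_y\psi_y^\top .$$

For each net, $R\le2\tilde R+(R-2\tilde R)_+$. Wherever $R>2\tilde R$ on $\mathcal H$, we have $R\le4(R-\tilde R)^2/R$. So $(R-2\tilde R)_+$ has mass at most $4\chi+R(\mathcal H^c)=O(\eta)$.

Lemma 4.3(1) now gives $mC\preceq4I+C'$, with $C'\succeq0$ and $\operatorname{tr}C'=O(D\eta)$. Hence

$$\|C\|_{\rm F}=O(\sqrt D/m+\eta^2)=O(\varepsilon^2/C_0),$$

and Lemma 3.3 applies.

*Conclusion.* The exceptional events above, including the two preparations, have total probability below $0.1$. Outside them, if $\Delta=0$, neither step reports an effect. If $\|\Delta\|_1\ge2\varepsilon$, then either $\|(I-\Psi\Phi)\Delta\|_1\ge\varepsilon$ or $\sqrt2\|\Phi\Delta\|_2\ge\|\Psi\Phi\Delta\|_1\ge\varepsilon$. Step 3 detects the first case and Step 4 the second. ∎

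### 4.4 A test for moderately many outcomes

**Proposition 4.5.** Suppose $s\le D^{3/2}$, and let $m=\lceil C_0(\sqrt D/\varepsilon^2+s^{1/2}D^{1/4}/\varepsilon)\rceil$ with $C_0$ a large constant. There is a test that is correct with probability $0.9$ and uses $O(m\log^2D)$ samples in expectation.

*Proof.* For either net, put $u=\pi(R\mathbf 1_{\mathcal H})$ and $w=\pi(R\mathbf 1_{\mathcal H^c})$. Define $\hat u,\hat w$ in the same way from $\hat R$.

Lemma 4.2(c) and Minkowski's inequality give $\mathbb E\hat u(y)^2\le3u(y)^2$. Also, $\mathbb E\hat w(y)^2\le2w(y)^2$ whenever $w(y)\ge1/m$. By Paley–Zygmund, each of these variables is at least half its mean with probability at least $1/12$.

For each net, average $O(\log D)$ copies of $\pi\hat R$. Let $\mu$ be the sum of the two averages and the uniform distribution on $[s]$, so that $\mu$ has mass at most $5$. By Chernoff and union bounds, with probability $0.99$ both nets satisfy

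$$u(y)=O(\mu(y))\ \text{ for all }y,\qquad w(y)=O(\mu(y))\ \text{ whenever }w(y)\ge1/m .$$

Fix such a $\mu$. From new copies, form $W(y)=\hat\Delta(y)/\sqrt{\mu(y)}$. Its mean is zero if $\Delta=0$, and in general $\|\mathbb EW\|_2^2\ge\|\Delta\|_1^2/5$. Its covariance is a sum of four matrices, from $\hat u$ and $\hat w$ in each net.

For $\hat u$, Cauchy–Schwarz gives

$$\operatorname{Cov}(\hat u(y),\hat u(y'))^2\le u(y)u(y')\sum_{\substack{v,v'\in\mathcal H\\v_{\mathbf F}=y,\ v'_{\mathbf F}=y'}}R(v)R(v')(\Gamma+\Lambda)^2(v,v').$$

Divide by $\mu(y)\mu(y')$ and sum over $y,y'$. By Lemma 4.2(d), this matrix has squared Frobenius norm $O(D/m^2)$.

For $\hat w$, the matrix is dominated by the diagonal matrix with entries $w(y)/(m\mu(y))$. At most $6D$ points have $w(y)\ge1/m$, and they contribute $O(D/m^2)$ to its squared norm. The other points contribute at most $(s/m)^2\cdot6\eta/m$, because $\mu\ge1/s$.

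The covariance of $W$ therefore has Frobenius norm $O(\sqrt D/m+s\sqrt D/m^2)=O(\varepsilon^2/C_0)$. Apply Lemma 3.3 with $\rho=2\varepsilon/\sqrt5$. ∎

### 4.5 Proof of Theorem 2.3

Let $a_1,a_2,a_3$ be the three terms in the second minimum defining $M$, in order.

Suppose first that $s\le n$. We have $a_1=(\sqrt s/\varepsilon^2)^{1/3}(s^{3/4}/\varepsilon)^{2/3}$ and $s^{3/4}/\varepsilon\le\min\{a_2,a_3\}$. So $a_1\le M$, and Theorem 3.2 uses $O(M)$ samples.

Now suppose that $s>n$.

- If $a_3$ is smallest, use Proposition 4.4.
- If $a_2$ is smallest, then $s\le n^{3/2}$, and we use Proposition 4.5.
- If $a_1$ is smallest, then $a_1\le a_2$ gives $a_1\le n<s$. Hence $\sqrt s/\varepsilon^2=a_1\sqrt{a_1/s}\le a_1$, and we use Theorem 3.2.

In every case, Lemma 4.1 supplies the required samples from $O(\alpha^{-1}M\log^2n)$ observations in expectation. Stopping at ten times this bound adds at most $0.1$ to the error probability. ∎

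## 5 Lower Bound

We give the tester a $\mathrm{Poi}(m)$ number of samples. A tester that needs at most $m/100$ samples can be run on these, except with probability $1/50$. It therefore suffices to construct random instances with and without an effect whose $\mathrm{Poi}(m)$ samples are nearly indistinguishable.

### 5.1 The graph

Let $L=\lceil\log_2n\rceil+20$, and let $q\in[L^2,2L^2)$ be a power of two. The construction has a number $B\le n$ of *blocks*, also a power of two, an output length $t\le L$, and a parameter $\tau\in(0,1]$. Its variables are as follows.

1. $Z$ is a uniform bit, and its child $X$ differs from it with probability $4\alpha$. A trigger $T$ is $\mathrm{Bern}(\tau)$ if $X\ne Z$, and $0$ otherwise.
2. Independent uniform bits encode a block $J\in[B]$, a *seed* $\sigma\in\mathbb F_2^{3L}$, and *pointers* $c_1,\dots,c_L\in[q]$.
3. For $z\in\{0,1\}$ and $j\in[B]$, the bit $K_{z,j}$ is $\mathrm{Bern}(\kappa_{z,j})$ if $(T,Z,J)=(1,z,j)$, and $0$ otherwise.
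4. There is a $t$-bit *cell* for each tuple $(z,j,l,c,i,\beta)$ with $l\in[L]$, $c\in[q]$, $i\in[3L]$ and $\beta\in\{0,1\}$. The cell is *read* if $K_{z,j}=1$, $c_l=c$ and $\sigma_i=\beta$. It then displays a vector stored in its conditional probability tables. Otherwise it displays $0$.
5. $K$ is the XOR of all the $K_{z,j}$, and $Y\in\mathbb F_2^t$ is the XOR of all the cells.

The outcomes are $\mathbf F=(J,K,Y)$, which is $\log_2B+1+t$ bits.

The conditions and XORs are computed by fixed gates of fan-in two, and every gate is an observed variable. In total there are $O(BL^5)$ variables. Only the $\kappa_{z,j}$ and the stored vectors are unknown to the tester.

Assumption 2.1 holds because there are no bidirected edges. Assumption 2.2 holds because every value of $(Z,X)$ has probability at least $2\alpha$.

### 5.2 Hiding the computation

In this subsection and the next, $\kappa_{0,j}=\kappa_{1,j}=\kappa_j$ and $m=B/(4\alpha\tau)$. Each block then receives $\mathrm{Poi}(1)$ samples with $T=1$. Call such a sample a *hit* if $K=1$, and a *miss* otherwise.

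Given affine subspaces $A_{z,j}\subseteq\mathbb F_2^t$, fill the cells as follows, independently for each $(z,j)$.

1. Choose a uniformly random affine map $\phi$ from $\mathbb F_2^{3L}$ *onto* $A_{z,j}$.
2. Choose affine maps $\phi_1,\dots,\phi_L:\mathbb F_2^{3L}\to\mathbb F_2^t$ uniformly subject to $\sum_l\phi_l=\phi$. Write $\phi_l(\sigma)=a_{l,0}+\sum_i\sigma_ia_{l,i}$.
3. Independently for each $(l,c)$, choose pads $\rho_{l,c,i}\in\mathbb F_2^t$ uniformly subject to $\sum_i\rho_{l,c,i}=a_{l,0}$.
4. Store $\beta a_{l,i}+\rho_{l,c,i}$ in cell $(z,j,l,c,i,\beta)$.

On a hit, the cells read for share $l$ sum to $\phi_l(\sigma)$, so $Y=\phi(\sigma)$. Thus $Y$ is exactly uniform on $A_{z,j}$ given $K_{z,j}=1$, for every realization of the stored vectors.

The *ideal summary* of block $j$ consists of the following independent data:

- a number $g'\sim\mathrm{Poi}(1-\kappa_j)$ of misses;
- a number $g\sim\mathrm{Poi}(\kappa_j)$ of hits;
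- for each hit, a uniform label $z$ and a uniform point of $A_{z,j}$.

Different blocks have independent summaries.

**Lemma 5.1.** There is a randomized simulator, depending on neither the $A_{z,j}$ nor the $\kappa_j$, that turns the ideal summaries into full samples. The law of its output is within $0.01$ in total variation of the law of $\mathrm{Poi}(m)$ real samples, averaged over the stored vectors.

*Proof.* First let each $\phi$ be a uniform affine map *into* $A_{z,j}$. Such a map fails to be onto with probability at most $2^{t-3L}$. This changes the real law by at most $2B\cdot2^{t-3L}$.

The samples with $T=0$ form an independent Poisson process of known intensity. A miss has a known distribution given its block. So the simulator can generate both kinds of sample. For the hits, it draws uniform seeds and pointers.

Call the result *good* if the following hold for every $(z,j)$:

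- there are at most $L$ hits;
- their seeds are affinely independent;
- for some $l^*$, their pointers $c_{l^*}$ are all different.

The first condition fails with probability at most $e2^{-L}$, since $\mathbb E\,2^{\mathrm{Poi}(1)}=e$. Given the first, the second fails with probability at most $2^{-2L}$, and the third with probability at most $(L^2/2q)^L\le2^{-L}$. Summed over the $2B$ pairs, all the errors so far are below $0.01$.

Condition on good counts, labels, seeds and pointers. These are independent of the stored vectors. Fix $(z,j)$. By affine independence, the real outputs $y=\phi(\sigma)$ of its hits are independent and uniform on $A_{z,j}$, exactly as in the ideal summary.

It remains to generate the cells read, given these outputs. The shares $\phi_l$ with $l\ne l^*$ are uniform and jointly independent of $\phi$. The simulator draws them, together with all their pads.

For share $l^*$, each set of pads is used by at most one hit. So the $3L$ vectors that a hit reads there are uniform subject to having sum

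$$\phi_{l^*}(\sigma)=y+\sum_{l\ne l^*}\phi_l(\sigma),$$

and they are conditionally independent across hits. The simulator knows these sums, so it can draw the vectors. Finally, it evaluates the fixed gates and shuffles the samples. ∎

### 5.3 Indistinguishable summaries

Fix $\lambda\in(0,1]$. Independently, each block is one of two types, with probability $1/2$ each.

- **Decoy.** Here $\kappa_j=1/2$. Choose a dimension $a$ with probability $2^{-a-1}$ for $0\le a<t$, and let $a=t$ with the remaining probability. Then $A_{0,j}=A_{1,j}$ is a uniform affine subspace of dimension $a$.
- **Signal.** Here $\kappa_j=\lambda/2$, and $A_{0,j}$ is a uniform affine hyperplane. Under the null, $A_{1,j}=A_{0,j}$. Under the alternative, $A_{1,j}$ is its complement.

After $X$ is set to $x$, the trigger can fire only when $Z=1-x$. So $P_x|_{\mathbf F}$ spreads mass $\tau\kappa_j/(2B)$ uniformly over $\{j\}\times\{1\}\times A_{1-x,j}$, and puts the rest of block $j$'s mass on $(j,0,0)$.

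Under the null, the two marginals are therefore equal. Under the alternative, each signal block adds $\tau\lambda/(4B)$ to their distance. Once $B$ exceeds a constant, at least $B/4$ blocks are signal blocks with probability $0.99$, and then

$$d_{\rm TV}(P_0|_{\mathbf F},P_1|_{\mathbf F})\ge\tau\lambda/16.\tag{3}$$

**Lemma 5.2.** If $t\ge5$, the joint laws of the ideal summaries under the null and the alternative are at total variation distance $O(\sqrt{B\lambda^44^{-t}})$.

*Proof.* Let $p_0,p_1$ be the two laws of one block's summary. Squared Hellinger distance is subadditive over independent blocks, and it is at most

$$\sum\frac{(p_0-p_1)^2}{p_0+p_1}.\tag{4}$$

It suffices to show that (4) is $O(\lambda^44^{-t})$.

Define the *pattern* of points $y_1,\dots,y_g$ to be their space of affine dependencies,

$$\mathcal D=\Big\{\xi\in\mathbb F_2^g:\ \sum_i\xi_i=0,\ \sum_i\xi_iy_i=0\Big\}.$$

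Given the counts, labels and block type, the law of the points is invariant under the affine group of $\mathbb F_2^t$. This group acts transitively on the tuples with a given pattern. We may therefore replace the points by their pattern in (4). The counts and labels have the same law under both hypotheses, so terms with $g\le1$ vanish.

Fix $2\le g\le t-2$ and the labels. Let $w$ be the law of the pattern in a decoy block. Let $w_0,w_1$ be its laws in a signal block under the two hypotheses. Consider a subspace $\mathcal D$ of the even-weight vectors, of dimension $r$. There are at most $2^{gr}$ such subspaces.

*Decoy blocks.* The dimension $a=g-1-r$ is chosen with probability at least $2^{-g}$. The map $\xi\mapsto\sum_i\xi_iy_i$ is then a uniform linear map from the even-weight vectors to an $a$-dimensional space. It vanishes on $\mathcal D$ with probability $2^{-ar}$. Given this, it is invertible on the quotient with probability more than $1/4$. Hence

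$$w(\mathcal D)\ge2^{-g(r+1)-2}.$$

*Signal blocks.* Choose affine coordinates in which the last bit defines the hyperplane. Under either hypothesis, the first $t-1$ bits of the points are independent and uniform. Hence, for $b=0,1$,

$$w_b(\mathcal D)\le2^{-(t-1)r},\qquad1-w_b(\{0\})\le2^{g-t}.$$

Combining these bounds,

$$\sum_{\mathcal D}\frac{(w_0(\mathcal D)-w_1(\mathcal D))^2}{w(\mathcal D)}\le2^{g+2}\Big(4^{g-t}+\sum_{r\ge1}4^{(g-t+1)r}\Big)=O(8^g4^{-t}).$$

The probabilities of the counts $(g,g')$ in the two types of block are

$$\omega_{\rm dec}=\frac{2^{-g-g'}}{e\,g!\,g'!},\qquad\omega_{\rm sig}=\frac{(\lambda/2)^g(1-\lambda/2)^{g'}}{e\,g!\,g'!}.$$

For $g\ge2$, we have $\omega_{\rm sig}^2/\omega_{\rm dec}\le\lambda^42^{g'}/(g!\,g'!)$. Decoys cancel in the numerator of (4), and we keep only decoys in the denominator. The terms with $2\le g\le t-2$ thus contribute

$$O\Big(\lambda^44^{-t}\sum_{g,g'}\frac{8^g2^{g'}}{g!\,g'!}\Big)=O(\lambda^44^{-t}).$$

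For $g\ge t-1\ge4$, bound each term of (4) by $|p_0-p_1|$. These terms contribute at most

$$\sum_{g\ge t-1}\frac{\lambda^g}{g!}\le\lambda^4\sum_g\frac{4^{g+1-t}}{g!}=O(\lambda^44^{-t}).\qquad∎$$

### 5.4 Proof of Theorem 2.4

Put $n'=n/L^5$ and $s=2^f$. Write $M(n',s,\varepsilon)=m_1+m_2$, where $m_1=\sqrt{\min\{n',s\}}/\varepsilon^2$. Let $c_0>0$ be a sufficiently small absolute constant. In particular, $B\le c_0n'$ ensures that the graph has at most $n$ variables.

**The term $m_1$.** This is Paninski's construction [Pan08]. Take $t=0$ and $\tau=1$, and let $B$ be the largest power of two at most $\min\{c_0n',s/2\}$.

Under the null, every $\kappa_{z,j}$ is $1/2$. Under the alternative, change each $\kappa_{1,j}$ to $1/2\pm2\varepsilon$, with independent uniform signs. The two marginals are then at distance $\varepsilon$.

Only samples with $T=Z=1$ carry information. Each block receives $\mathrm{Poi}(\nu)$ of them, where $\nu=2\alpha m/B$. The $\chi^2$-divergence of the alternative mixture from the null is

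$$\cosh(16\nu\varepsilon^2)^B-1\le\exp(128B\nu^2\varepsilon^4)-1 .$$

This is small for $m=c_0\sqrt B/(\alpha\varepsilon^2)$, which proves the bound $\Omega(m_1/\alpha)$.

**The term $m_2$.** We may assume $m_2>m_1$. Let $B_0=\min\{m_2,n'\}$. The definition of $m_2$ gives

$$m_2\varepsilon\le B_0,\qquad(m_2\varepsilon)^4\le s^2B_0.\tag{5}$$

We also have $B_0\le s$. This is clear if $s\ge n'$. Otherwise $s^{2/3}\varepsilon^{-4/3}\ge m_2>\sqrt s/\varepsilon^2$, so $\varepsilon^{-4/3}<s^{1/3}$ and $m_2<s$.

If $B_0$ is bounded by a constant, then $m_2=O(1/\varepsilon)=O(m_1)$ and we are done. Otherwise let $B$ be the largest power of two at most $c_0B_0$, and set

$$\lambda=\max\{16\varepsilon,\ m_2\varepsilon/B_0\},\qquad\tau=16\varepsilon/\lambda,\qquad t=\min\{L,\ f-1-\log_2B\}.$$

Then $\lambda,\tau\le1$, $t\ge5$ and $|\mathbf F|\le f$. By (3), the alternative has an effect of size at least $\varepsilon$ with probability $0.99$.

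If $t=L$, then $B\lambda^44^{-t}\le1/n$. Otherwise $2^t=s/(2B)$. Since $\lambda\le16m_2\varepsilon/B_0$, inequality (5) gives

$$B\lambda^44^{-t}=\frac{4B^3\lambda^4}{s^2}\le2^{18}c_0^3\,\frac{(m_2\varepsilon)^4}{s^2B_0}\le2^{18}c_0^3 .$$

By Lemmas 5.1 and 5.2, the full data under the two hypotheses are at total variation distance at most $0.1$ when

$$m=\frac B{4\alpha\tau}=\frac{B\lambda}{64\alpha\varepsilon}=\Omega(m_2/\alpha).$$

A tester using $m/100$ samples would distinguish them with advantage at least $1/3-0.01-0.04>0.1$, which is impossible. Together, the two bounds prove the theorem. ∎
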